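\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,framed}

\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\fnorm}[1]{\left\|#1\right\|_F}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\medskip}

\begin{document}

\title{Statistical Leverage, Kaczmarz Sweeps, and\\
Linear Equation Solving without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drineas and Mahoney showed that a Laplacian linear system can be solved to relative error by sampling edges according to their leverage scores and solving the sampled system exactly. The difficult part of their proof is a matrix concentration inequality. We prove their theorem, at full strength, with no such inequality. The proof has two ingredients. The first is that one sweep of Kaczmarz's method through the sampled edges certifies a crude lower bound on the smallest eigenvalue of the normalized sample. The second is that a crude bound is enough, because it is only needed for a second-order term that is controlled by the fourth moment of a sum of independent terms. The argument is self-contained and uses only expansions of squares and the inequalities of Cauchy--Schwarz and Markov.
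\end{abstract}

\section{Introduction}

The nearly-linear-time Laplacian solver of Spielman and Teng~\cite{ST14} prompted a search for simpler methods. Following the work of Spielman and Srivastava~\cite{SS11} on sampling by effective resistances, Drineas and Mahoney~\cite{DM10} analyzed a particularly plain one: sample the edges once, and solve the sampled system. Their accuracy guarantee is deduced from a theorem of Rudelson and Vershynin~\cite{RV07} on sums of random matrices. That theorem now has easier substitutes, but they remain the hardest part of the analysis.

In this paper we remove that part. In Section~\ref{sxn:alg}, we derive the guarantee from two estimates that are much weaker than concentration in the spectral norm. In Section~\ref{sxn:kaczmarz}, we prove both estimates from first principles and compare the argument with earlier ones.

\subsection{Laplacian matrices}

Let $G$ be an undirected graph, not necessarily connected, with $n$ vertices and $m\ge1$ edges of positive weight. Its edge-incidence matrix $B\in\mathbb{R}^{m\times n}$ has a row $(e_i-e_j)^T$ for each edge $\{i,j\}$, and the diagonal matrix $W\in\mathbb{R}^{m\times m}$ lists the weights. The Laplacian of $G$ is
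$$
L=B^TWB=\Phi^T\Phi,\qquad\text{where }\Phi=W^{1/2}B.
$$
Let $\Phi=U\Sigma V^T$ be the thin SVD, with $\Sigma$ invertible of order $\rho\le n$, and let $u_1^T,\ldots,u_m^T$ be the rows of $U$. The \emph{statistical leverage score} of edge $i$ is $\norm{u_i}^2$. Since $U^TU=I$, we have $\sum_i u_iu_i^T=I$, and the scores add up to $\fnorm{U}^2=\rho$.

\subsection{An overview of the problem}

Given $L$ and an arbitrary $b\in\mathbb{R}^n$, the task is to approximate $x_{opt}=L^{\dagger}b$, the shortest minimizer of $\norm{Lx-b}$. We keep the convention of~\cite{DM10} that
$$
\|x\|_L=x^TLx,
$$
with no square root. Logarithms are natural. The main theorem of~\cite{DM10} (Theorem~1 there) concerns a sample of
\begin{equation}\label{eqn:rDM}
r=\frac{72c_0^2n}{\beta\epsilon}\log\left(\frac{36c_0^2n}{\beta\epsilon}\right)
\end{equation}
edges. Here $\epsilon\in(0,1)$ is the accuracy, $\beta\in(0,1]$ measures the quality of the sampling probabilities, and $c_0$ is an unspecified constant inherited from~\cite{RV07}. The theorem says that the solution $\tilde{x}_{opt}$ of the sampled system satisfies $\|x_{opt}-\tilde{x}_{opt}\|_L\le\epsilon\|x_{opt}\|_L$ with probability at least $2/3$.

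\subsection{Bounding the error without matrix concentration}

After a change of coordinates, the error is $M^{-1}y-y$, where $y$ is a fixed vector and $M$ is a random positive semidefinite matrix with mean $I$. The usual analysis shows that every eigenvalue of $M$ is close to one. Instead, we put $\Delta=I-M$ and write
\begin{equation}\label{eqn:identity}
M^{-1}y-y=\Delta y+M^{-1}\Delta^2y .
\end{equation}
(To check this, multiply by $M$ and use $M+\Delta=I$.) At the sample size of eqn.~(\ref{eqn:rDM}), the single vector $\Delta^2y$ typically has length $O(\epsilon/\log n)\norm{y}$. We can therefore afford a bound as poor as $\norm{M^{-1}}=O(\log n)$, and a bound of that quality can be proved in a few lines.

\section{Solving systems of linear equations by sampling}\label{sxn:alg}

We first recall the algorithm, then prove its guarantee, and finally check that the guarantee covers the sample size of eqn.~(\ref{eqn:rDM}).

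\subsection{The Drineas--Mahoney algorithm}

The following is Algorithm~1 of~\cite{DM10}, with the number of samples left as a parameter.

\begin{framed}
\noindent\textbf{Algorithm 1.}

\noindent\textbf{Input:} a Laplacian $L=\Phi^T\Phi$, a vector $b\in\mathbb{R}^n$, and a positive integer $r$.

\noindent\textbf{Output:} $\tilde{x}_{opt}\in\mathbb{R}^n$.
\begin{enumerate}
\item Take any probabilities $p_1,\ldots,p_m$ that sum to one and satisfy $p_i\ge\beta\norm{u_i}^2/\rho$, where $\beta\in(0,1]$.
\item Draw $i_1,\ldots,i_r$ independently from this distribution. Let $S\in\mathbb{R}^{m\times r}$ have $t$-th column $e_{i_t}/\sqrt{rp_{i_t}}$.
\item Form $\tilde{L}=\Phi^TSS^T\Phi$ and output $\tilde{x}_{opt}=\tilde{L}^{\dagger}b$.
\end{enumerate}
\end{framed}

\subsection{Approximation accuracy}

\begin{theorem}\label{thm:main}
Let $L$ be the Laplacian of a graph with $n$ vertices and positive edge weights, let $b\in\mathbb{R}^n$, and let $\epsilon\in(0,1)$. If
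\begin{equation}\label{eqn:r}
r\ge\frac{n}{\beta}\max\left\{\frac{54}{\epsilon},\ \frac{36\log(18n)}{\sqrt{\epsilon}}\right\},
\end{equation}
then, with probability at least $2/3$, the output of Algorithm~1 satisfies
$$
\|x_{opt}-\tilde{x}_{opt}\|_L\le\epsilon\|x_{opt}\|_L .
$$
\end{theorem}

\begin{Proof}
Put $\gamma=n/(\beta r)$ and $\tau=\log(18n)$, so that eqn.~(\ref{eqn:r}) reads $\gamma\le\epsilon/54$ and $\tau\gamma\le\sqrt{\epsilon}/36$. The vectors $v_t=u_{i_t}/\sqrt{rp_{i_t}}\in\mathbb{R}^{\rho}$ are independent and satisfy
\begin{equation}\label{eqn:iso}
\E\,v_tv_t^T=I/r,\qquad \norm{v_t}^2\le\gamma .
\end{equation}
Let
$$
M=U^TSS^TU=\sum_{t=1}^r v_tv_t^T,\qquad \Delta=I-M,\qquad y=\Sigma^{-1}V^Tb .
$$
We use two facts, both proved in Section~\ref{sxn:lemmas}.
\begin{itemize}
\item By Lemma~\ref{lem:sweep}, $M$ is invertible and $\norm{M^{-1}}\le4\tau$, except with probability at most $4\rho e^{-\tau}\le2/9$.
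\item By Lemma~\ref{lem:moment}, $\E\norm{\Delta^2y}^2\le4\gamma^2\norm{y}^2$. So by Markov's inequality $\norm{\Delta^2y}\le6\gamma\norm{y}$, except with probability at most $1/9$.
\end{itemize}
With probability at least $2/3$ both bounds hold, and we assume from now on that they do. Then $\norm{\Delta y}^2=y^T\Delta^2y\le6\gamma\norm{y}^2$, and eqn.~(\ref{eqn:identity}) gives
$$
\norm{M^{-1}y-y}\le\left(\sqrt{6\gamma}+24\tau\gamma\right)\norm{y}
\le\left(\frac{\sqrt{\epsilon}}{3}+\frac{2\sqrt{\epsilon}}{3}\right)\norm{y}
=\sqrt{\epsilon}\norm{y}.
$$
It remains to undo the change of coordinates. We have $L=V\Sigma^2V^T$ and $\tilde{L}=V(\Sigma M\Sigma)V^T$, where $V^TV=I$ and the middle factors are invertible. Hence $x_{opt}=V\Sigma^{-1}y$ and $\tilde{x}_{opt}=V\Sigma^{-1}M^{-1}y$. Since $\|x\|_L=\norm{\Sigma V^Tx}^2$,
$$
\|x_{opt}-\tilde{x}_{opt}\|_L=\norm{y-M^{-1}y}^2\le\epsilon\norm{y}^2=\epsilon\|x_{opt}\|_L .
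$$
\end{Proof}

\subsection{Sample size and running time}

Whenever $c_0^2\ge1/2$, the value in eqn.~(\ref{eqn:rDM}), rounded up to an integer, is at least $36n\log(18n)/(\beta\epsilon)$. It therefore satisfies eqn.~(\ref{eqn:r}), because $36\log18>54$ and $\epsilon<\sqrt{\epsilon}$. The appendix of~\cite{DM10} assumes $c_0\ge1$ in passing, and our Appendix checks that no value with $c_0^2<1/2$ is possible. Thus Theorem~\ref{thm:main} contains the theorem of Drineas and Mahoney for all $G$, $b$, $\beta$ and $\epsilon$, with the same success probability. The algorithm is unchanged, so their running time analysis applies as well.

\section{Connecting Kaczmarz sweeps and the smallest eigenvalue}\label{sxn:kaczmarz}

Graphs play no role in this section. Let $v_1,\ldots,v_r\in\mathbb{R}^{\rho}$ be any independent random vectors satisfying eqn.~(\ref{eqn:iso}), and let $M=\sum_tv_tv_t^T$ and $\Delta=I-M$. Taking the trace in eqn.~(\ref{eqn:iso}) shows that $1/r\le\gamma$.

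\subsection{Review of Kaczmarz's method}

Kaczmarz's method solves a linear system by correcting one equation at a time. We use it only in the analysis, and only for the homogeneous equations $a_t^Tx=0$.

\begin{definition}
Let $a_1,\ldots,a_r$ be vectors of length at most one. The \emph{sweep} started at $x_0=x$ is the sequence
$$
x_t=x_{t-1}-\alpha_ta_t,\qquad\text{where }\alpha_t=a_t^Tx_{t-1},\qquad t=1,\ldots,r.
$$
It ends at $x_r=Px$, where $P=(I-a_ra_r^T)\cdots(I-a_1a_1^T)$.
\end{definition}

Two properties of sweeps matter here. Both are known in closely related forms, and both are proved below. First, a random sweep contracts in mean square; this is the computation of Strohmer and Vershynin~\cite{SV09}. Second, a sweep barely moves a vector that nearly satisfies all the equations. For orthogonal projections this is Sen's noncommutative union bound~\cite[Lemma~2]{Sen11}, and the same kind of energy estimate underlies the worst-case analysis of the least-mean-squares filter~\cite{HSK96,CLW96}. Now, if a sweep halves the length of every vector, then it moves every unit vector a long way. So no unit vector can nearly satisfy all the equations.

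\subsection{Two simple lemmas}\label{sxn:lemmas}

\begin{lemma}\label{lem:sweep}
Let $0<\tau\le1/\gamma$. With probability at least $1-4\rho e^{-\tau}$, we have $x^TMx\ge\norm{x}^2/(4\tau)$ for all $x\in\mathbb{R}^{\rho}$.
\end{lemma}

\begin{Proof}
Consider the sweep with $a_t=\sqrt{\tau}\,v_t$. Expanding squares and using $\norm{a_t}\le1$, we get
\begin{align}
\norm{x_t}^2&\le\norm{x_{t-1}}^2-\alpha_t^2,\label{eqn:shrink}\\
\norm{x-x_t}^2&\le\norm{x-x_{t-1}}^2+2\alpha_t\,a_t^Tx-\alpha_t^2
\ \le\ \norm{x-x_{t-1}}^2+(a_t^Tx)^2.\label{eqn:move}
\end{align}
For fixed $x$, the vector $a_t$ is independent of $x_{t-1}$, so $\E\,\alpha_t^2=(\tau/r)\,\E\norm{x_{t-1}}^2$. By eqn.~(\ref{eqn:shrink}),
$$
\E\norm{Px}^2\le(1-\tau/r)^r\norm{x}^2\le e^{-\tau}\norm{x}^2 .
$$
Summing over the standard basis gives $\E\fnorm{P}^2\le\rho e^{-\tau}$. By Markov's inequality, $\fnorm{P}\le1/2$ with probability at least $1-4\rho e^{-\tau}$. On this event every $x$ has $\norm{Px}\le\norm{x}/2$. Since eqn.~(\ref{eqn:move}) holds for every $x$ and every outcome, summing it over $t$ gives
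$$
\tfrac14\norm{x}^2\le\norm{x-Px}^2\le\sum_{t=1}^r(a_t^Tx)^2=\tau\,x^TMx .
$$
\end{Proof}

The second lemma is the textbook fourth-moment calculation for a sum of independent centered terms.

\begin{lemma}\label{lem:moment}
For every fixed $y\in\mathbb{R}^{\rho}$, we have $\E\norm{\Delta^2y}^2\le(3\gamma^2+\gamma^3)\norm{y}^2$.
\end{lemma}

\begin{Proof}
Assume $\norm{y}=1$. Write $\Delta=\sum_tX_t$, where the matrices $X_t=I/r-v_tv_t^T$ are independent, symmetric and centered, with $\norm{X_t}\le\gamma$. By eqn.~(\ref{eqn:iso}),
\begin{equation}\label{eqn:var}
0\preceq\E X_t^2=\E\left[\norm{v_t}^2v_tv_t^T\right]-I/r^2\preceq(\gamma/r)I .
\end{equation}
In the expansion of $\E\,y^T\Delta^4y$, a term vanishes if some index occurs in it exactly once. The remaining terms have one of the following forms, where $s\ne t$:
\begin{align*}
\E\,y^TX_t^4y&\le\gamma^2\,\E\norm{X_ty}^2\le\gamma^3/r,\\
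\E\,y^TX_s^2X_t^2y&=y^T(\E X_s^2)(\E X_t^2)y\le(\gamma/r)^2,\\
\E\,y^TX_sX_t^2X_sy&=\E\norm{X_tX_sy}^2\le(\gamma/r)\,\E\norm{X_sy}^2\le(\gamma/r)^2,\\
\E\,y^TX_sX_tX_sX_ty&=\E\,(X_tX_sy)^T(X_sX_ty)\le(\gamma/r)^2 .
\end{align*}
The first three lines use eqn.~(\ref{eqn:var}), and the fourth follows from the third by Cauchy--Schwarz. There are $r$ terms of the first form and $r(r-1)$ of each of the others.
\end{Proof}

\subsection{Comparison with proofs by matrix concentration}

The earlier routes to the theorem that we know of all pass through a concentration inequality for the extreme eigenvalues of $M$. They differ in how that inequality is obtained.
\begin{itemize}
\item \textbf{High moments.} The original proof relies on~\cite{RV07}, and through it on symmetrization and the noncommutative Khintchine inequality. Tropp~\cite{Tro15} gave an elementary version of this route. It uses symmetrization, a trace inequality for reordering matrix products, and a recursion for trace moments of order about $\log n$.
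\item \textbf{Matrix exponentials.} The bounds of Ahlswede and Winter~\cite{AW02} and Oliveira~\cite{Oli10} rest on the Golden--Thompson inequality. Those of Tropp~\cite{Tro12} rest on Lieb's concavity theorem; see~\cite{Tro26} for a recent account that includes graph sparsification. Mackey et al.~\cite{MJCFT14} avoid both tools. They use an exchangeable pair and a mean value trace inequality to derive a differential inequality for the trace moment generating function.
\end{itemize}
The proof above needs no trace inequality, matrix exponential, symmetrization or moment beyond the fourth. It saves this work by proving less about $M$. In particular, it does not show that $\tilde{L}$ is a spectral sparsifier, which the theorem does not assert. Also, although eqn.~(\ref{eqn:r}) asks for fewer samples than eqn.~(\ref{eqn:rDM}), it is not the best available bound. The matrix Chernoff inequality and a second moment estimate, combined as in the least-squares analysis of~\cite{DMMS11}, give $r=O\left((n/\beta)(\log n+1/\epsilon)\right)$.

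Two other works are close in spirit. Cohen et al.~\cite{CKPPR14} bound inverse moments of a sampled matrix through the Sherman--Morrison formula, without concentration. Their sampler differs from Algorithm~1: it adds a random number of samples to a fixed matrix that already has the right null space, and it measures leverage relative to that matrix. In quantum Hamiltonian complexity, deducing a spectral gap for a sum of projections from the contraction of their product is known as the converse of the detectability lemma~\cite{AAV16}. The contribution here is to apply that principle to a random sweep, and to observe that eqn.~(\ref{eqn:identity}) absorbs the logarithm that it loses. The second observation is needed: Lemma~\ref{lem:sweep} and the first-order identity $M^{-1}y-y=M^{-1}\Delta y$ would give only $r=O\left(n\log^2n/(\beta\epsilon)\right)$.

\section{Conclusion}

Solving one sampled system calls for a weak bound in all directions and an accurate bound in a single direction. Each is easy to prove once the two are separated. Two questions remain. Can an argument as short as that of Lemma~\ref{lem:sweep} bound the smallest eigenvalue of $M$ below by a constant, given $O(n\log n/\beta)$ samples? And, since that lemma uses independence only through the conditional mean of $v_tv_t^T$, can it simplify the analysis of solvers that sample adaptively?

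\section*{Appendix}

We check that the constant in eqn.~(\ref{eqn:rDM}) must satisfy $c_0^2\ge1/2$. This is not used in the proof of Theorem~\ref{thm:main}. It only confirms that the theorem covers every possible value of the unspecified constant.

In~\cite{DM10}, $c_0>0$ is a constant for which Theorem~2 of that paper holds. For $\beta=1$, that theorem says the following. Let $\norm{A}\le1$, $\eta\in(0,1)$ and $K=c_0^2\fnorm{A}^2/\eta^2\ge4$. Let $C$ consist of $c=2K\log K$ rescaled columns of $A$, drawn independently with probabilities proportional to their squared lengths. Then $\E\norm{AA^T-CC^T}\le\eta$.

Suppose $c_0^2<1/2$, and fix $\eta<1$ with $\theta=2c_0^2/\eta^2<1$. We use the standard coupon collector example $A=d^{-1/2}[\,I_d\ \cdots\ I_d\,]$, with $d$ blocks. Here $AA^T=I_d$, and $c\le\theta d\log d$ for large $d$, even after rounding up. The number $N$ of zero rows of $C$ has mean $\mu=d(1-1/d)^c$, which tends to infinity with $d$. Its variance is at most $\mu$, because $(1-2/d)^c\le(1-1/d)^{2c}$. By Chebyshev's inequality, $N\ge1$ with probability at least $1-1/\mu$, and in that case $\norm{I_d-CC^T}\ge1$. Hence $\eta\ge1-1/\mu$, which is false for large $d$.

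\end{document}
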